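# Verifying Quantized GNNs at All Bitwidths Is Tower-Complete Without Readout and Undecidable With It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask at which bitwidths a given graph neural network with saturating arithmetic meets a given specification. Without global readout, these bitwidths form a computable, ultimately periodic set. Deciding whether the specification holds at all of them is nevertheless TOWER-complete, although the problem for one bitwidth is in PSPACE. With readout the problem is undecidable, and we determine exactly which sets of bitwidths occur. On undirected graphs, the sets of saturation bounds at which a network can fail are precisely the first-order spectra. All lower bounds hold for ReLU networks with weights in $\{-1,0,1\}$.

## 1 Introduction

A graph neural network (GNN) is usually trained once and then deployed in several number formats. Its verification has been studied one format at a time. When the bitwidth is part of the input, verification is PSPACE-complete without global readout (Sälzer, Schwarzentruber, and Troquard 2025) and (co)NEXPTIME-complete with it (Chernobrovkin et al. 2025). The experiments of the latter paper suggest another question: they keep a network fixed, vary its bitwidth, and record its accuracy.

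We do the same with correctness in place of accuracy. Given a network and a specification, we ask:

- Is the network safe at every bitwidth?
- Is it safe once there are enough bits?
- What can the set of unsafe bitwidths look like?

**Example.** With $n$ bits, let the integers saturate at $\pm M$, where $M=2^{n-1}-1$. Consider a ReLU network that raises an alarm when two input features satisfy
$$y+1\le y\ \land\ x\ge 0\ \land\ (y-x)-x=x.$$
The first test says that $y=M$, and the others then say that $M=3x$. So an alarm is possible exactly when $n$ is odd. The specification "no alarm" holds at 8, 16 and 32 bits, and fails at 9, 17 and 33 bits.

**Contribution.** We prove three results.

First, without readout the behavior in the example is all that can happen. The unsafe bitwidths form an ultimately periodic set, which can be computed. The first two questions are therefore decidable.

Second, both questions are TOWER-complete, so no elementary algorithm answers them. A readout-free network with $O(\ell)$ layers can be safe at all bitwidths up to a tower of $\ell$ twos and fail later. The reason is that every vertex can recognize the saturation bound. All vertices thus share one unbounded number without communicating.

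Third, with readout both questions are undecidable, and we characterize the possible sets of unsafe bitwidths. The table summarizes the results for directed graphs.

| | One bitwidth (known) | All bitwidths | Sets of unsafe bitwidths $n$ |
|---|---|---|---|
| No readout | PSPACE-complete | TOWER-complete | the ultimately periodic sets |
| Readout | coNEXPTIME-complete | $\Pi^0_1$-complete | the sets accepted in time $2^{O(n)}$ with $O(n2^n)$ nondeterministic bits |

**Outline.** Section 2 fixes the setting. Sections 3 and 4 prove the upper and lower bounds without readout. Section 5 adds readout, and the appendix gives the two algorithms it needs.

**Related work.** We use the model, the logic and the Hintikka sets of Chernobrovkin et al. (2025). Their results, those surveyed by Kuusisto and Lutz (2026), and those of Alsmann, Lange, and Sälzer (2026) on feedforward networks concern one format per instance.

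In exact arithmetic, Benedikt, Lu, and Tan (2024) show that satisfiability of ReLU GNNs that aggregate over successors is NEXPTIME-complete without readout and undecidable with it; see also Sälzer and Lange (2023). Undecidability of our first question with readout is therefore to be expected. What Section 5 adds is the exact characterization. Without readout, quantifying over bitwidths turns out to be far harder than removing quantization.

Presburger arithmetic has been extended with sums of unboundedly many vectors (Haase and Zetzsche 2019) and, separately, with a parameter (Bogart, Goodrick, and Woods 2017; Mansutti and Starchak 2025). Our problem involves nested sums whose summands all share one parameter. Reasoning for all widths has also been studied for bit-vectors (Niemetz et al. 2019).

Our lower bound extends the range of multiplication step by step, as Fischer and Rabin (1974) do. Like Czerwiński et al. (2019), it exploits a highly divisible number. Checking a computation by comparing multisets goes back to Blum et al. (1994), and Haböck (2022) compares multisets by sums of reciprocals in a field.

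## 2 Background

**Quantized numbers.** For $M\ge2$, let $\mathbb K[M]=\{-M,\dots,M\}$. Constants, sums and products are clamped to this interval. Bitwidth $n\ge3$ corresponds to $M=2^{n-1}-1$. Intervals $[a,b]$ are sets of integers.

Saturating addition is not associative. Like Chernobrovkin et al. (2025), we sort a multiset before summing it, and like Ahvonen et al. (2024) we use increasing order. If its positive elements total $p$ and its negative elements total $-q$, the result is
$$\min\bigl(M,\ p-\min(q,M)\bigr).\tag{1}$$
This depends only on $\min(p,2M)$ and $\min(q,2M)$.

For $v\in\mathbb N^d$, let $\operatorname{cap}(v)$ be its coordinatewise minimum with $2M$. The *capped sum* of a multiset of vectors is the cap of its exact sum. A vector is *inert for* $s$ if it vanishes on each coordinate $j$ with $s_j<2M$. Adding such vectors to a multiset with capped sum $s$ leaves the capped sum unchanged.

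**Lemma 1.** *A finite multiset of vectors in $\mathbb N^d$ with capped sum $s$ has a submultiset of at most $2Md$ vectors with capped sum $s$. The remaining vectors are inert for $s$.*

*Proof.* For each coordinate, keep $2M$ vectors that are positive there, or all of them if there are fewer. ∎

**Graphs.** Graphs are finite and directed, and may have loops. Each vertex assigns a value in $\mathbb K[M]$ to each feature. A pointed graph has a distinguished vertex. Where we explicitly speak of undirected graphs, the edge relation is symmetric and irreflexive.

**Logic.** The expressions of $q\mathcal L$ are
$$\vartheta::=c\mid x_i\mid\alpha(\vartheta)\mid \mathit{agg}(\vartheta)\mid \mathit{agg}_\forall(\vartheta)\mid\vartheta+\vartheta\mid c\times\vartheta .$$
Here $c\in\mathbb Z$, $x_i$ is a feature and $\alpha$ is ReLU. The operator $\mathit{agg}$ sums over the successors of the current vertex, and the *readout* $\mathit{agg}_\forall$ sums over all vertices. Formulas are Boolean combinations of comparisons, represented as directed acyclic graphs (DAGs). The *depth* is the nesting depth of the two aggregation operators.

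Each formula $\psi$ has a 0/1-valued indicator expression $[\psi]$ that is correct for every $M$:
$$[a\le b]=\alpha(1-\alpha(a-b)),\qquad[\lnot\psi]=1-[\psi],\qquad[\psi\land\chi]=\alpha([\psi]-[\lnot\chi]).$$
We write $\Box\psi$ for $\mathit{agg}([\lnot\psi])\le0$ and $\Box_g\psi$ for $\mathit{agg}_\forall([\lnot\psi])\le0$. The tests $a=M$ and $a=M-1$ can be written without mentioning $M$. The first is $a+1\le a$, and the second is $a\ne M\land a+1=M$.

**Networks.** A GNN layer applies a feedforward ReLU network with integer weights to the state of a vertex, the sum of the states of its successors, and the readout. A linear threshold classifies the last state. All operations are performed in $\mathbb K[M]$.

Call a formula *simple* if its constants and coefficients lie in $\{-1,0,1\}$ and it only aggregates expressions of the form $\alpha(\vartheta)$. We need the translations of Chernobrovkin et al. (2025) in a form that does not depend on $M$.

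**Lemma 2.** *Every GNN translates to a formula. Every simple formula of depth $\ell$ translates to a GNN with $\ell+1$ layers and weights in $\{-1,0,1\}$. Both translations take polynomial time, introduce no readout, and are correct for all $M$ simultaneously.*

*Proof.* In one direction, unfold the computation of the network. In the other, take the indicator of the formula and store each subexpression $\vartheta$ in two neurons, $\alpha(\vartheta)$ and $\alpha(-\vartheta)$. Layer $j+1$ evaluates the subexpressions of depth $j$. Each neuron adds terms of which at most two are nonzero, so it obtains their clamped exact sum under any bracketing. ∎

The formulas in our lower bounds are simple. There, $\mathit{agg}(\vartheta)$ abbreviates $\mathit{agg}(\alpha(\vartheta))$, likewise for $\mathit{agg}_\forall$, and constants abbreviate sums of ones. These bounds therefore hold for every order of summation.

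**Verification tasks.** Let $\varphi_{\mathcal A}$ be the formula of a GNN $\mathcal A$, and let $\psi$ be a specification. Counterexamples to *sufficiency* are the models of $\psi\land\lnot\varphi_{\mathcal A}$, and counterexamples to *necessity* are the models of $\varphi_{\mathcal A}\land\lnot\psi$. For a formula $\varphi$, define
$$\operatorname{Spec}(\varphi)=\{M\ge2:\varphi\text{ is satisfiable over }\mathbb K[M]\},$$
$$\operatorname{Bits}(\varphi)=\{n\ge3:2^{n-1}-1\in\operatorname{Spec}(\varphi)\}.$$
If $\varphi$ describes the counterexamples, then $\operatorname{Bits}(\varphi)$ is the set of *unsafe* bitwidths. Our first two questions ask whether it is empty and whether it is finite. By Lemma 2, lower bounds for simple formulas apply to both tasks, even with a constant specification.

**Complexity.** Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(\ell+1)=2^{\operatorname{tow}(\ell)}$. The class TOWER consists of the problems decidable in time $\operatorname{tow}(f(m))$ on inputs of length $m$, for some elementary $f$. Completeness is under elementary reductions (Schmitz 2016).

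## 3 Complexity Upper Bound Without Readout

**Theorem 3.** *For readout-free $\varphi$, the sets $\operatorname{Spec}(\varphi)$ and $\operatorname{Bits}(\varphi)$ are ultimately periodic and can be computed in time $\operatorname{tow}(O(|\varphi|))$. Every ultimately periodic set of bitwidths occurs.*

We treat $M$ as a variable and show that the realizable values form a semilinear set. A set is *linear* if it has the form $b+\mathbb Np_1+\dots+\mathbb Np_r$, and *semilinear* if it is a finite union of linear sets. The semilinear sets are exactly those definable in Presburger arithmetic (Ginsburg and Spanier 1966). Both conversions take elementary time (see Haase 2018).

### 3.1 Sums With a Shared Bound

The usual closure of semilinear sets under finite sums does not apply, because all summands must have the same $M$. Capping provides a substitute.

**Lemma 4.** *Let $R\subseteq\{(M,v):M\ge2,\ v\in[0,M]^d\}$ be semilinear. Then*
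$$R^\Sigma=\{(M,\operatorname{cap}(v_1+\dots+v_h)):M\ge2,\ h\ge0,\ (M,v_i)\in R\text{ for all }i\}$$
*is semilinear and can be computed in elementary time.*

*Proof.* For a finite $P\subseteq\mathbb N^d$, write $kP$ for the set of sums of exactly $k$ elements of $P$, with repetition.

Consider a linear component of $R$. Since $v\in[0,M]^d$, each nonzero period is nonnegative and has a positive first coordinate. Let $q$ be a common multiple of these coordinates. Replace each period by its multiple with first coordinate $q$, and move the remainders into finitely many new base vectors. This writes $R$ as a finite union of single points and of sets
$$\{(m+qk,\ v):k\ge1,\ v\in b+kP\}.\tag{2}$$
As $\operatorname{cap}(v+w)=\operatorname{cap}(\operatorname{cap}v+\operatorname{cap}w)$, it suffices to treat one such piece. The empty sum is available at every $M$. A single point $(m,b)$ also gives the sums $\operatorname{cap}(hb)$ at $M=m$, a Presburger condition.

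For (2), the sums of $h$ vectors at $M=m+qk$ form the set $hb+(hk)P$. We must eliminate the product $hk$.

The set $\operatorname{cap}(jP)$ is the same for all $j>2Md$. Indeed, among $j$ summands Lemma 1 keeps at most $2Md$ and discards an inert one. Copies of the latter pad the sum to any length above $2Md$.

Put $C=2d(m+q)+1$, so that $Ck>2Md$. Then
$$\operatorname{cap}\bigl(hb+(hk)P\bigr)=\operatorname{cap}\bigl(hb+(\min(h,C)\,k)P\bigr).$$
Take a disjunction over the values $c\in[0,C]$ of $\min(h,C)$. For fixed $c$, membership of $w$ in $(ck)P$ says that $w=\sum_{p\in P}\lambda_pp$ and $\sum_p\lambda_p=ck$ for some $\lambda_p\in\mathbb N$. These equations are linear. ∎

### 3.2 Reduction to Presburger Arithmetic

A *Hintikka set* $H$ assigns values in $\mathbb K[M]$ to a set of expressions closed under subexpressions. It must respect constants, $+$, $\times$ and $\alpha$, and is unconstrained on features and aggregations. This is a Presburger condition on $(M,H)$.

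*Proof of Theorem 3.* Let $E_\ell$ consist of the subexpressions of $\varphi$ of depth at most $\ell$. Let $R_\ell$ be the set of pairs $(M,H)$ such that $H$ lists the values of $E_\ell$ at some pointed graph over $\mathbb K[M]$. The set $R_0$ consists of all Hintikka sets on $E_0$, so it is semilinear.

Suppose that $R_\ell$ is semilinear. For $H$ on $E_\ell$, let $\mu(H)$ list the positive and negative parts of $H(\vartheta)$, for all $\mathit{agg}(\vartheta)\in E_{\ell+1}$. Then $R=\{(M,\mu(H)):(M,H)\in R_\ell\}$ is semilinear.

We claim that $(M,H')\in R_{\ell+1}$ if and only if $H'$ is a Hintikka set whose aggregation values are given by (1) from some $s$ with $(M,s)\in R^\Sigma$. From left to right, sum over the successors of the point. From right to left, take disjoint pointed graphs realizing the summands. Add a new vertex, labeled according to $H'$, with an edge to each of their points. There is no readout, so no old value changes, and the new vertex realizes $H'$.

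By Lemma 4, $R_{\ell+1}$ is semilinear. After at most $|\varphi|$ rounds, we impose $\varphi$ and project onto $M$. So $\operatorname{Spec}(\varphi)$ is a semilinear subset of $\mathbb N$, that is, ultimately periodic. So is $\operatorname{Bits}(\varphi)$, because the powers of two are ultimately periodic modulo any number. Each round costs a bounded number of exponentials, which gives the time bound.

Conversely, fix $m\ge2$ and $q\ge0$. The formula $x\ge0\land(m-1)+q\times x=M-1$ has spectrum $m+q\mathbb N$. The progression $(2^{n_0-1}-1)+(2^r-1)\mathbb N$ gives exactly the bitwidths $n_0+r\mathbb N$. Disjunctions give all finite unions of these. ∎

## 4 Complexity Lower Bound Without Readout

The exponentials lost in successive rounds of this algorithm cannot be avoided.

**Theorem 5.** *For readout-free GNNs and specifications, safety at all bitwidths and safety at all sufficiently large bitwidths are TOWER-complete. Moreover, for every $\ell$ there is a readout-free GNN with $O(\ell)$ layers and size polynomial in $\ell$ that accepts no pointed graph at any bitwidth up to $\operatorname{tow}(\ell)$, but accepts one at infinitely many bitwidths.*

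The proof repeats the following cycle. Arithmetic on numbers of polynomial size in $N$ lets us divide the saturation bound by small primes. Sums of the quotients let us check a computation of length about $N^2$. That computation provides arithmetic on exponentially larger numbers.

### 4.1 Defining Relations

Let $\psi$ be a readout-free formula with designated features $\bar x=(x_1,\dots,x_r)$. At bound $M$, it *defines* the set of tuples in $[0,M-1]^r$ that occur as the value of $\bar x$ at the point of a model of $\psi$. For a relation $R$, put
$$R^\oplus=\{(h,\ \bar a_1+\dots+\bar a_h):h\ge0,\ \bar a_i\in R\},$$
with exact sums.

A *description* is built with $\land$, $\lor$ and $\exists$ from atoms of the forms
$$a+b=c,\qquad a=k\ \ (k\text{ a constant}),\qquad a=M-1,\qquad(h,\bar a)\in R^\oplus,$$
where $R$ has already been defined. All variables range over $[0,M-1]$. Descriptions can express $a\le b$ and $a<b$. They express $\bar a\in R$ as $(1,\bar a)\in R^\oplus$.

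**Lemma 6.** *The relation given by a description is defined by a simple readout-free formula. The number of DAG nodes added to the formulas already constructed depends only on the description.*

*Proof.* Disjunctions translate directly, so consider an existentially quantified conjunction of atoms. Represent each variable by a fresh feature, required to lie in $[0,M-1]$ at the point. The three arithmetic atoms then have their exact meaning.

Consider an atom $(h,\bar a)\in R^\oplus$, where $\psi$ defines $R$ on $\bar x$. Take further fresh features $f,\bar v$ and write
$$\Box\bigl((f=0\land\bar v=0)\lor(f=1\land\bar v=\bar x\land\bar x\ge0\land\psi)\bigr)\ \land\ \mathit{agg}(f)=h\ \land\ \bigwedge_i\mathit{agg}(v_i)=a_i .$$
These sums have nonnegative terms and results below $M$, so they are exact. Hence the formula implies the atom.

Conversely, suppose that all atoms hold. For every summand of every $R^\oplus$-atom, take a separate model of the corresponding $\psi$. At its point, set $f=1$ and $\bar v=\bar x$ for that atom, and set the other fresh features to zero. This does not affect $\psi$. A new vertex that carries the values of the variables and has an edge to each of these points satisfies the formula.

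All uses of $\psi$ share one node of the DAG, which gives the size bound. ∎

"For *good* $M$" will mean "for all multiples $M\geq 2$ of some odd number". Finitely many statements that hold for good $M$ hold together for good $M$. Every odd number divides $2^{n-1}-1$ for infinitely many $n$.

A formula *implements* a family of relations $(R_M)$ if it defines a subset of $R_M$ for every $M$, and all of $R_M$ for good $M$. Descriptions are monotone in the relations they use. To obtain an implementation from earlier ones, it is therefore enough to check two things: the description yields only correct tuples, and for good $M$ every correct tuple has witnesses below $M$.

For odd $N\ge3$, *stage $N$* consists of implementations of
$$\{N\},\qquad\{(a,b,ab):a,b\in[0,N^{24}]\},\qquad\{p\le N^{12}:p\text{ prime}\}.$$
None of the descriptions in the next three lemmas depends on $N$.

### 4.2 Dividing the Saturation Bound

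If a singleton $\{c\}$ is implemented, then $(h,v)\in\{c\}^\oplus$ says that $v=hc$. So we can multiply by $c$, even when $c$ depends on $M$. Division by a *variable* is harder, since a vertex cannot tell its successors which value to take. We force them to agree by making a weighted variance vanish.

**Lemma 7.** *Let $y=M/N^{25}$. From stage $N$ we can implement $\{y\}$ and*
$$\mathit{Div}=\{(i,z)\in\mathbb N^2:1\le i\le N^{12},\ iz=y\}.$$

*Proof.* Stage $N$ gives the singleton $\{N^{25}-1\}$. The equation $y\cdot(N^{25}-1)+(y-1)=M-1$ then describes $y$.

Stage $N$ also gives $C=\{(j,j^2,j^3):1\le j\le N^{12}\}$. We describe $\mathit{Div}$ by
$$1\le i\le N^{12}\quad\text{and}\quad(z,\ y,\ iy,\ i^2y)\in C^\oplus .$$
Here $i^2$ comes from $C$, and the two products use the singleton $\{y\}$.

Suppose that $j_1,\dots,j_z$ witness the last atom. Then
$$\sum_lj_l(j_l-i)^2=i^2y-2i\cdot iy+i^2y=0.$$
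All $j_l$ are positive, so all equal $i$, and $zi=y$.

Conversely, if $iz=y$, take $z$ copies of $(i,i^2,i^3)$. We have $i^2y\le N^{24}y<M$, so for good $M$ all witnesses are below $M$. ∎

For good $M$, the number $y$ is divisible by every odd $i\le N^{12}$.

### 4.3 Checking a Computation

An *emitting machine* is a nondeterministic one-tape Turing machine with finitely many output channels. Some transitions *emit* on a channel, and are only ever taken on odd-numbered cells. An *$N$-run* is an accepting run of at most $N^2-2$ steps on an initially blank tape with cells $1,\dots,N$ and marked ends. Its output $o_j$ on channel $j$ is the sum of $1/i$ over its emissions on that channel, where $i$ is the head position.

We use the standard encoding of machines by Wang tiles (see van Emde Boas 1997). It gives a finite tile set with colors $1,\dots,\Gamma$, one of which is white. The $N$-runs correspond to the tilings of the rectangle with $N$ columns and $N^2$ rows in which exactly the outer edges are white. Each emission appears as one marked tile in the column of the head.

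We also use the theorem of Ingham (1937) that for all sufficiently large $w$ there is a prime between $w^3$ and $(w+1)^3$. From now on $N$ exceeds the threshold in this theorem.

**Lemma 8.** *Fix an emitting machine with $r$ channels, and let $N>\Gamma$. From stage $N$ we can implement the set of tuples $(yo_1,\dots,yo_r)$ given by its $N$-runs.*

*Proof.* The cell in row $t\in[0,N^2-1]$ and column $i\in[1,N]$ has *position* $\pi=tN+i-1$. Positions are taken modulo $N^3$. A prime $p$ *names* a position $\pi$ and a color $\gamma$ if
$$w^3<p<(w+1)^3,\qquad\text{where }w=\gamma N^3+\pi.$$
Every pair has a name, a name determines its pair, and every name satisfies $N^9<p\le N^{12}$. Stage $N$ can describe naming.

An *item* consists of a position $\pi$, a tile that is white exactly on the outer edges of that cell, and primes $p_L,p_R,p_B,p_T$ naming, respectively,
$$(\pi,\text{left color}),\quad(\pi+1,\text{right color}),\quad(\pi,\text{bottom color}),\quad(\pi+N,\text{top color}).$$
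Its vector is
$$(y/p_L,\ y/p_R,\ y/p_B,\ y/p_T,\ e_1,\dots,e_r),$$
where $e_j=y/i$ if the tile emits on channel $j$, and $e_j=0$ otherwise. Using Lemma 7 and a disjunction over the tiles, we implement the set $I$ of these vectors. We describe the required tuples $\bar a$ by
$$\exists b,c:\quad(N^3,\ b,\ b,\ c,\ c,\ \bar a)\in I^\oplus.\tag{3}$$

Suppose that $N^3$ items witness (3). Let $d_p$ be the number of occurrences of the prime $p$ as $p_L$, minus the number of its occurrences as $p_R$. As $y>0$, we have $\sum_pd_p/p=0$. Clearing denominators shows that $p$ divides $d_p$. Since $|d_p|\le N^3<p$, every $d_p$ is zero.

So the multiset of pairs $(\pi,\text{left color})$ equals the multiset of pairs $(\pi+1,\text{right color})$. In particular, consecutive positions occur equally often. There are $N^3$ items, so each position occurs exactly once. The same equality now says that horizontally adjacent tiles match, and the equality for $p_B$ and $p_T$ says that vertically adjacent tiles match. The items therefore encode an $N$-run, and $a_j=yo_j$.

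Conversely, take the tiling of an $N$-run and fix one name for every pair. The edges identified by wrapping around are all white, so both multiset equalities hold. For good $M$, all quotients are integers and all sums are at most $N^3y<M$. Thus (3) holds. ∎

### 4.4 Reaching the Next Stage

It remains to turn long numbers on the tape into feature values. Partial fractions do this.

**Lemma 9.** *There are constants $e$ and $N_0$ such that, for odd $N\ge N_0$, stage $N'=3^{\lfloor N^{1/e}\rfloor}$ is obtained from stage $N$ by adding a constant number of DAG nodes.*

*Proof.* Let $k=\lfloor N^{1/e}\rfloor$, and let $L$ be the product of the first $48k$ odd primes. Then $L>(N')^{48}$.

For $0\le X<L$ and each prime $p\mid L$, choose $a_p\in[0,p-1]$ with $a_pL/p\equiv X\pmod p$. By the Chinese remainder theorem,
$$\frac XL=\sum_{p\mid L}\frac{a_p}p-a_1\qquad\text{for an integer }a_1\in[0,48k].$$
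A machine *prints* $X$ on a pair of channels as follows. On the first, it emits $a_p$ times at cell $p$, for each $p\mid L$. On the second, it emits $a_1$ times at cell 1. The two outputs then differ by $X/L$.

Our machine first counts its cells and computes $k$, in $O(N\log N)$ steps. It then guesses $a,b\in[0,(N')^{24}]$ and a prime $p'\le(N')^{12}$, and prints
$$1,\quad N',\quad a,\quad b,\quad ab,\quad p'$$
on six pairs of channels.

Primality is decidable in polynomial time (Agrawal, Kayal, and Saxena 2004). So the second phase takes a number of steps polynomial in $k$, and this polynomial does not depend on $e$. Choose $e$ such that it is at most $k^e\le N$ for $k\ge2$. For large $N$, every valid guess then gives an $N$-run.

Apply Lemma 8. The difference on the first pair of channels is always $u=y/L$, so we obtain an implementation of $\{u\}$. On a pair that prints $X$, the difference is $Xu$. Multiplication by the singleton $\{u\}$ describes $X$, uniquely because $u>0$. For good $M$ we have $L\mid y$ and $Xu<y<M$, so all witnesses exist. Projections give the three relations of stage $N'$. ∎

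*Proof of Theorem 5.* Membership in TOWER follows from Theorem 3.

Take $N_0$ odd and so large that $N'\ge N^e$ for all $N\ge N_0$. Two applications of Lemma 9 then lead from $N$ to at least $3^N$. The relations of stage $N_0$ are finite and can be listed in a description. So a DAG with $O(\ell)$ nodes gives a stage $N\ge\operatorname{tow}(\ell+1)$.

The formula implementing $\{N\}$ is satisfiable only if $M>N$, and it is satisfiable for good $M$. With Lemma 2, this proves the second statement.

For hardness, let a machine decide a language in time $\operatorname{tow}(f(|w|))$, with $f$ elementary. Given $w$, build a machine without channels that writes $w$ and simulates the first one. In elementary time, construct a stage $N$ that exceeds both its running time and its number of tile colors. Apply Lemma 8 with $r=0$, and let $\varphi$ be the resulting formula.

If $w$ is rejected, then $\varphi$ is unsatisfiable for every $M$. If $w$ is accepted, then $\varphi$ is satisfiable for good $M$, so $\operatorname{Bits}(\varphi)$ is infinite. Since TOWER is closed under complement, emptiness and finiteness are both TOWER-hard. ∎

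## 5 Adding Global Readout

With readout, no periodicity remains. Write $\operatorname{Spec}^u(\varphi)$ for the spectrum over undirected graphs.

A *first-order spectrum* is the set of sizes of the finite models of a first-order sentence. These are exactly the sets of numbers $M$ accepted nondeterministically in time polynomial in $M$ (Jones and Selman 1974).

**Theorem 10.** *Let $S\subseteq\{2,3,\dots\}$.*

1. *$S=\operatorname{Spec}(\varphi)$ for some $\varphi$ if and only if $S$ is accepted in time polynomial in $M$ with $O(M\log M)$ nondeterministic bits.*
2. *$S=\operatorname{Spec}^u(\varphi)$ for some $\varphi$ if and only if $S$ is a first-order spectrum.*

*In both cases $\varphi$ can be chosen simple, with one round of local aggregation followed by one round of readout.*

*Proof.* The algorithms are in Appendix A. Here we construct $\varphi$ from a machine for $S$.

*Registers.* Each vertex has one of finitely many colors. Each color has its own 0/1 flag and its own nonnegative register features, which are zero at vertices of other colors. By aggregating a flag, a vertex can test that it has exactly one successor of that color. It can then read the registers of that successor by aggregating them.

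A block of $k$ registers stores a number below $N=(M+1)^k$ in base $M+1$. Equality, increment, and the tests for $0$ and $N-1$ are expressible without aggregation. All local conditions are imposed on every vertex by one $\Box_g$.

*The verifier.* Take a deterministic one-tape verifier for $S$. Initially, cell $p\in[0,N-1]$, with digits $p_0,p_1,\dots$ from least significant up, holds a mark if $p_0=0$, and a certificate bit $w_p$. The marks tell the verifier the value of $M$.

In case 2, the bits $w_p$ are arbitrary. In case 1, the certificate is a function $f:[1,M-1]\to[0,M]^c$, which holds enough bits for a suitable constant $c$. There, $w_p=1$ if and only if $p_0\in[1,M-1]$ and $f(p_0)=(p_1,\dots,p_c)$.

The verifier starts and halts on cell 0. Its running time is bounded by a polynomial in $M$ that does not depend on $k$. Choose $k$, larger than $c$ in case 1, so that this time is below $N-1$ for all $M\ge2$.

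*The computation.* A *cell vertex* has a color $(\rho,j)\in\{-1,0,1\}\times\mathbb Z_3$. It stores a time $t$, a position $p$, and the contents of that cell, including any head state.

If $t>0$, then for each $\rho'\in\{-1,0,1\}$ with $p+\rho'\in[0,N-1]$, it must have exactly one successor of color $(\rho',j-1)$. That successor must store $(t-1,p+\rho')$. The contents of the vertex must follow from the contents of these successors by the transition function.

If $t=0$, the vertex must hold the initial contents of cell $p$, with $w_p$ read from a *witness vertex* as described next. The point must be a cell vertex for $(N-1,0)$ in the accepting state.

*The certificate in case 1.* A witness stores an index and a tuple in $[0,M]^c$. A cell vertex with $t=0$ and $p_0\in[1,M-1]$ must have exactly one witness successor. That witness must have index $p_0$, and its tuple is used as $f(p_0)$. The readout checks that there are fewer than $M$ witnesses.

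The point has a descendant storing $(0,p)$ for every $p$, so all $M-1$ indices occur. Each therefore occurs exactly once.

*The certificate in case 2.* A witness has one of three colors $W_j$, $j\in\mathbb Z_3$, and stores an index $p<N$ and a bit. A cell vertex for $(0,p)$ must have exactly one witness neighbor. That witness must have index $p$, and its bit is used as $w_p$.

A $W_j$-vertex has at most one $W_{j+1}$-neighbor. If its index $p$ is positive, it has exactly one $W_{j-1}$-neighbor, whose index is $p-1$. The readout checks that at most one witness has index 0.

By induction, each index occurs at most once. Indeed, two witnesses of index $p>0$ have the same predecessor. Edges are symmetric, and that predecessor has at most one neighbor of the next color.

*Correctness.* In both cases, all cell vertices of a model read from one certificate. By induction on $t$, they hold the true contents of the run on that certificate. So $M\in S$.

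Conversely, given an accepting run, take the intended witnesses and one vertex $(t,p,\rho)$ of color $(\rho,t\bmod3)$ for every triple. Join $(t,p,\rho)$ to each existing $(t-1,p+\rho',\rho')$, and join the initial cells to their witnesses. In case 2, give the witness of index $p$ the color $W_{p\bmod 3}$ and join consecutive witnesses. The colors modulo 3 distinguish earlier neighbors from later ones, so all conditions hold. ∎

Substituting $M=2^{n-1}-1$ in part 1 gives the last entry of the table in Section 1. For instance, some network is unsafe exactly at the prime bitwidths. By part 2, the undirected spectra are closed under complement if and only if the first-order spectra are, which is Asser's problem.

**Corollary 11.** *With readout, safety at all bitwidths is $\Pi^0_1$-complete, and safety at all sufficiently large bitwidths is $\Sigma^0_2$-complete. This holds on directed and on undirected graphs.*

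*Proof.* Safety at a given bitwidth is decidable, which gives membership. For hardness, take a Turing machine $T$ started on a blank tape. Let $B_T$ be the set of $n\ge3$ such that $T$ prints a designated symbol at step $n-2$. Emptiness of $B_T$ is $\Pi^0_1$-complete, and finiteness is $\Sigma^0_2$-complete.

The set $\{2^{n-1}-1:n\in B_T\}$ is decidable in time polynomial in $M$, with a bound computable from $T$. So the construction in Theorem 10 effectively yields a network whose unsafe bitwidths are $B_T$. ∎

## 6 Conclusion and Future Work

A guarantee for one bitwidth says little about the others. Without readout, checking a computable finite range of bitwidths is enough, but that range has non-elementary size. With readout there is no computable range, and any pattern of failures decidable in time $2^{O(n)}$ can occur.

Two questions remain. One is the exact complexity of the readout-free problem at each fixed depth, where our bounds determine the height of the tower only up to a constant factor. The other is which restrictions on networks make safety monotone in the bitwidth.

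**Limitations.** Our networks are worst-case constructions, and we make no claim about trained ones. We treat saturating integers, not floating-point numbers. Theorem 3 also relies on graphs being directed. On undirected graphs, a vertex can require $a$ neighbors of degree one that copy its feature $a$. Their sum is $a^2$, so $\{a^2+1:a\ge1\}$ is a readout-free spectrum there.

## A Proofs of the Upper Bounds in Theorem 10

Fix $\varphi$. For a Hintikka set $H$ on all its subexpressions, let $\mu(H)$ list the positive and negative parts of the arguments of $\mathit{agg}$. Define $\nu(H)$ in the same way for $\mathit{agg}_\forall$. Pad both with zeros to a common dimension $d\ge1$, and put $D=2Md$.

Both algorithms first guess $g\in[0,2M]^d$. A *type* is a pair $(H,s)$ with $s\in[0,2M]^d$, such that the local and global aggregation values of $H$ are given by (1) from $s$ and $g$, respectively. There are polynomially many types in $M$.

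An assignment of types to the vertices of a graph is *correct* if each vertex's $s$ is the capped sum of $\mu$ over its successors, and $g$ is the capped sum of $\nu$ over all vertices. The true values in a graph give a correct assignment for some $g$. Conversely, label a correctly typed graph according to its Hintikka sets. By induction on expressions, these sets give the true values. It therefore suffices to look for a correctly typed graph in which some type satisfies $\varphi$.

### A.1 Directed Graphs

Guess a list $W$ of at most $D+1$ types whose capped $\nu$-sum is $g$ and whose first entry satisfies $\varphi$. This takes $O(M\log M)$ bits. The rest is deterministic type elimination in the style of Pratt (1979).

A type $(H,s)$ is *supported* by a set $F$ of types if $s$ is the capped $\mu$-sum of a sublist of $W$ together with a multiset over $F$. Dynamic programming over $[0,2M]^d$ decides this in polynomial time. Start with the set $F$ of types whose $\nu$ is inert for $g$. Repeatedly delete types that $F$ does not support. Accept if the final $F$ supports every entry of $W$.

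Suppose that a model exists. Let $W$ list the types of its point and of the vertices kept by Lemma 1 for the readout, with one entry per vertex. The types of all other vertices belong to $F$ initially. Together with $W$ they support every type in the model, so none of them is deleted. The algorithm accepts.

Conversely, suppose that it accepts. Take one vertex for each entry of $W$ and $D$ vertices for each type in $F$. The capped $\nu$-sum is $g$. By Lemma 1, each of these types has a support of at most $D$ elements. So each vertex can be given the successors it needs.

### A.2 Undirected Graphs

We adapt the coloring technique of Pratt-Hartmann (2005).

In a model, let each vertex *select* at most $D$ neighbors by Lemma 1. Call an edge *mutual* if each end selects the other. The mutual edges form a graph of degree at most $D$. Color it with $D^2+1$ colors so that distinct vertices at distance at most two have different colors. A *class* is a type together with a color.

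The *profile* of a vertex is a triple $(\kappa,A,m)$. Here $\kappa$ is its class, $A$ is the set of classes of its mutual neighbors, and $m_\lambda\in[0,D]$ counts its other selected neighbors of class $\lambda$. Every profile in the model is *valid*, meaning that:

- $\kappa\notin A$;
- the vector $s$ of $\kappa$ is $\operatorname{cap}\bigl(\sum_{\lambda\in A}\mu(\lambda)+\sum_\lambda m_\lambda\mu(\lambda)\bigr)$;
- if $m_\lambda>0$, then $\mu(\kappa)$ is inert for the vector $s$ of $\lambda$.

For a multiset of profiles, let $n_\kappa$ count those of class $\kappa$, and let $e_{\kappa\lambda}$ count those of class $\kappa$ with $\lambda\in A$. The profiles of the model satisfy the following conditions.

1. $e_{\kappa\lambda}=e_{\lambda\kappa}$ for all $\kappa,\lambda$.
2. For each occurring profile $(\kappa,A,m)$ and each $\lambda$, we have $n_\lambda\ge m_\lambda$, with strict inequality if $\lambda\in A\cup\{\kappa\}$.
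3. $\operatorname{cap}\bigl(\sum_\kappa n_\kappa\nu(\kappa)\bigr)=g$, and some class with $n_\kappa>0$ satisfies $\varphi$.

Conversely, every finite multiset of valid profiles satisfying 1–3 yields a model. Create one vertex per element. By 1, for each pair of distinct classes we can match the vertices that request a mutual edge between them. By 2, each vertex can also be joined to $m_\lambda$ vertices of each class $\lambda$, other than itself and its matching partner. Any further neighbor that it acquires is inert for it, by validity. With 3, the types are correct and $\varphi$ holds at some vertex.

It remains to bound the number of distinct profiles. Eisenbrand and Shmonin (2006) show that a nonnegative integer combination of vectors from a finite set $X\subseteq\mathbb Z^r$ is also such a combination of at most $2r\log_2(4r\Delta)$ vectors of $X$, where $\Delta\geq 1$ bounds the absolute values of their entries.

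Each profile contributes a 0/1 vector of polynomial dimension to the totals $(n_\kappa,e_{\kappa\lambda})$. So the same totals arise from polynomially many of the occurring profiles, and conditions 1–3 persist. The algorithm guesses these profiles and checks that they are valid. Conditions 1–3 then form an integer linear system of polynomial size in their multiplicities, whose feasibility is in NP. ∎
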